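# The price of unknown hesitation in multistart adaptive search

Claude

*Autonomous unpublished manuscript*

**Abstract** A multistart method must decide how long to wait for a stalled run, usually without knowing how likely that run is to improve. We ask what this ignorance costs when each run is a hesitant adaptive search on a continuous range distribution, with a bettering probability that is an arbitrary function of the current value. Cost is the expected number of evaluations needed to reach the best $\epsilon$-quantile, and the benchmark is the best strategy that knows the model. We prove that the smallest worst-case ratio to this benchmark is asymptotic to $e^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$. It is approached by strategies that suspend and resume runs and use their values only in comparisons. A parameter-free rule that keeps one run at a time achieves $1+\ln(1/\epsilon)$. Strategies that see only the times at which runs improve, as Dynamic Multistart Sequential Search does, lose a factor of order $\epsilon^{-1/2}$ in the worst case, even when told the bettering probability.

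**Keywords** Restarting criteria · Hesitant adaptive search · Record values · Competitive analysis

## 1 Introduction

When a stochastic search stops improving, it may be trapped, or it may be about to make progress that a fresh run would take a long time to match. A restart strategy must choose between these explanations. Its evidence is of two kinds: the times at which runs have improved, and the values they have reached.

Zabinsky, Bulger and Khompatraporn [13] based a strategy on the first kind. They modeled a run as a hesitant adaptive search (HAS) [2,12] with a power-law bettering probability and power-law improvements, called HASPLID. Their Dynamic Multistart Sequential Search (DMSS) fits this model to record counts and uses the fit to end runs. They remarked that DMSS never compares values between runs when making these decisions, and that this is probably not optimal. Rele [9] later added a criterion based on the slope of improvement within a run.

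General restart theory provides two reference points. Luby, Sinclair and Zuckerman [8] gave a schedule that needs no information and is within a logarithmic factor of the best fixed cutoff. A fixed cutoff, however, ignores the progress of the run. Streeter [11] characterized the optimal strategy that does observe progress, assuming that the law of a run is known. Among methods that compare runs without knowing this law, MetaMax [5] has a guarantee of at most quadratic overhead relative to a run started in the basin of the optimum, and Hyperband [7] has guarantees in terms of the convergence rates of the runs.

In this paper we keep the adaptive sampling assumption behind [13] but drop the power law for the bettering probability. We ask how close a strategy that does not know this probability can come to the optimum of [11], and how much it loses by declining to compare runs. To our knowledge these questions have not been studied. Let $V$ be the optimal expected number of evaluations needed to reach the best $\epsilon$-quantile. The answers are as follows.

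| Information used | Worst-case ratio to $V$ | Proposition |
|---|---|---|
| Record times and the bettering probability | best ratio lies between $\frac15\epsilon^{-1/2}$ and $3\epsilon^{-1/2}$ | 5 |
| Comparisons only, one run at a time | the gap rule achieves $1+\ln(1/\epsilon)$ | 6 |
| Comparisons only, runs may be resumed | best ratio is $(e^{-1}+o(1))\ln(1/\epsilon)$ | 8–10 |
| Everything except the bettering probability | best ratio is $(e^{-1}+o(1))\ln(1/\epsilon)$ | 8–10 |

The strategies in the third row also need only $O(V\ln(eV))$ evaluations on average. For HAS this strengthens the guarantee of [8], since the best fixed cutoff never costs less than $V$ and can cost $V^2/25$. The worst cases in the table use bettering probabilities that are not monotone in the value.

Sections 2 and 3 specify the problem, the model and the admissible strategies. Section 4 treats a known bettering probability. Section 5 presents two comparison strategies, and Sect. 6 proves the matching lower bound.

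## 2 Optimization problem

We minimize a measurable function $f$ on a probability space. Let $\rho$ be the distribution of $f$ and $p$ its cumulative distribution function, which we assume continuous. The *level* of a value $y$ is $t=-\ln p(y)$, so higher levels are better. For $\epsilon\in(0,1)$, the *target* is the best $\epsilon$-quantile, that is, the set of points with level at least
$$\ell=\ln(1/\epsilon).$$
We write $T$ for the number of evaluations, over all runs, up to and including the first that falls in the target.

## 3 Hesitant adaptive search with restarts

Let $b:[0,\infty)\to[0,1]$ be measurable. A run of HAS begins with one evaluation drawn from $\rho$. At level $t$, each further evaluation improves with the *bettering probability* $b(t)$, and otherwise leaves the run unchanged. An improvement is drawn from $\rho$ conditioned on being better than the current value. For $\alpha,\lambda>0$, HASPLID is the case $b(t)=e^{-t/\zeta}$ with $\zeta=\lambda/\alpha$, when levels are computed from the distribution function $p^\lambda$ [13, Proposition 1].

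The initial level and the successive increases in level are independent unit exponentials. The record levels of a run therefore form a unit-rate Poisson process, as for pure adaptive search [12,14]. A record at level $t$ carries an independent *wait* $W_t\in\{1,2,\dots,\infty\}$, the number of evaluations needed to leave it, with
$$P[W_t>k]=(1-b(t))^k.$$
We repeatedly use the compensation formula, a special case of the Mecke equation [6, Chap. 4]. Suppose each record $(t,W)$ of a run incurs a nonnegative charge $g(t,W)$, which may also depend on the records of all runs below level $t$. Then the expected total charge is $\int E\,g(t,W_t)\,dt$, where $W_t$ is independent of those records.

At each step a *strategy* starts a new independent run or advances an existing one by one evaluation. It may randomize, and it may suspend and resume runs, but it cannot duplicate a run. Unless restricted, it sees all values and may know $\rho$ and $\epsilon$. A *comparison strategy* sees only the order of the sampled values. A *record-time strategy* sees only which evaluations improved their own run. DMSS is a record-time strategy, and so is every schedule of cutoffs. The *patience* given to a record is the largest number of evaluations to be spent on leaving it.

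Throughout, $1/0=\infty$. Differential equations and inequalities concern absolutely continuous functions and hold almost everywhere.

## 4 Restarting with a known bettering probability

Our first two propositions supply all the lower bounds. The next two describe the optimal strategy, and the last measures the loss from using record times alone.

Proposition 1 is essentially due to Streeter [11, Lemmas 2 and 3]; see also [3,8]. We include the proof because we need a version for record times. Let $T_r$ be the number of evaluations that run $r$ would need to reach the target by itself.

**Proposition 1** *Suppose the runs are independent and identically distributed, and that*
$$E\min\{\sigma,T_1\}\ge A\,P[T_1\le\sigma,\ T_1<\infty]\tag{1}$$
*for every stopping time $\sigma$ of a single run. Then every strategy has $ET\ge A$. If (1) holds for stopping times that depend only on the record times, then every record-time strategy has $ET\ge A$.*

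*Proof* We may assume that $T<\infty$ almost surely. Condition on the strategy's random seed and on the complete trajectories of all runs except run $r$. Let $\sigma_r$ be the number of evaluations that the strategy, continued indefinitely, gives to run $r$ before another run reaches the target. Whether $\sigma_r>k$ is determined by what the strategy sees in the first $k$ evaluations of run $r$. Thus $\sigma_r$ is a stopping time of the required kind.

Run $r$ receives $\min\{\sigma_r,T_r\}$ of the first $T$ evaluations. It is the first run to reach the target exactly when $T_r\le\sigma_r$ and $T_r<\infty$. Apply (1), take expectations and sum over $r$. □

In the next proposition the waits are still independent given the record levels, but need not be geometric.

**Proposition 2** *Let $F>0$ satisfy $F(0)=1$ and, on $[0,\ell]$,*
$$F'(t)\le E\min\{W_t,k\}+F(t)\,P[W_t>k],\qquad k=0,1,2,\dots\tag{2}$$
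*Then every strategy has $ET\ge F(\ell)$.*

*Proof* We verify (1), which is trivial for $\sigma=0$. A stopping time $\sigma\ge1$ assigns to a record at level $t$ a patience $\tau_t\in\{0,1,\dots,\infty\}$, determined by $t$ and the earlier records. Read $W>\infty$ as $W=\infty$. Then (2) extends to $k=\infty$ by taking limits.

Let $I_t$ indicate that no record below level $t$ has a wait greater than its patience, and put $\pi(t)=EI_t$. The probability in (1) is $\pi(\ell)$. By compensation,
$$E\min\{\sigma,T_1\}=1+\int_0^\ell E[I_t\min\{W_t,\tau_t\}]\,dt,\qquad \pi'(t)=-E[I_t\mathbf 1\{W_t>\tau_t\}].$$
Using (2) with $k=\tau_t$ gives $(F\pi)'\le E[I_t\min\{W_t,\tau_t\}]$. Integration gives (1) with $A=F(\ell)$. □

Define $V$ by
$$V(0)=1,\qquad V'(t)=\min\{V(t),\,1/b(t)\}.\tag{3}$$
The right side is 1-Lipschitz in $V$, so the solution is unique, and $1+t\le V(t)\le e^t$. For a constant $c\ge1$, Gronwall's inequality applied to $(H-cV)^+$ shows that
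$$H(0)=1\ \text{ and }\ H'\le\min\{H,c/b\}\quad\Longrightarrow\quad H\le cV.\tag{4}$$
Let $B=\{t:b(t)V(t)<1\}$, and write $|\cdot|$ for Lebesgue measure.

**Proposition 3** *The minimum of $ET$ over all strategies is $V(\ell)$. It is attained by restarting whenever the current level lies in $B$, and waiting otherwise.*

*Proof* If $b>0$ and $\kappa=(1-b)^k$, then $E\min\{W_t,k\}+V\kappa=(1-\kappa)/b+V\kappa\ge\min\{V,1/b\}$. If $b=0$, the left side is $k+V\ge V$. Hence $V$ satisfies (2).

Under the stated rule, a run gets past level $t$ with probability $\pi(t)=e^{-|B\cap[0,t]|}$. By (3), $(V\pi)'$ is zero on $B$ and equals $\pi/b$ off $B$. So $V(\ell)\pi(\ell)$ is the expected cost of one run, counted until it is abandoned or reaches the target. Wald's identity gives $ET=V(\ell)$. □

Thus a run should be kept when its expected wait is at most the optimal cost of reaching its level from scratch. The rule does not depend on the target. For HASPLID, (3) gives $V=e^t$ when $\zeta\le1$, and $V=1+\zeta(e^{t/\zeta}-1)$ when $\zeta\ge1$. It is then optimal to restart always or never, respectively, so a nontrivial set $B$ requires a more general $b$.

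**Proposition 4** *Let $t\le\ell$. A run whose current level is $t$ plus a unit exponential reaches the target within $D$ further evaluations with probability at least*
$$\frac{V(t)}{V(\ell)}\left(1-\frac{V(\ell)}{D}\right).$$

*Proof* We have $(\ln V)'=1$ on $B$, and $V$ is increasing. So the run has no record in $B\cap[t,\ell]$ with probability $e^{-|B\cap[t,\ell]|}\ge V(t)/V(\ell)$. Given this event, its expected total wait below level $\ell$ is $\int_{[t,\ell]\setminus B}1/b\le V(\ell)$. Apply Markov's inequality. □

**Proposition 5** *Let $\epsilon\in(0,1)$.*

*(a) There is a $b$ with $V(\ell)\le5\epsilon^{-1/2}$ for which every record-time strategy, even one designed for this $b$, has $ET\ge1/\epsilon$.*

*(b) For every $b$, some fixed cutoff has $ET\le3\epsilon^{-1/2}V(\ell)$.*

*Proof* (a) Put $b(t)=\frac12e^{t/2-3\ell/4}$ on $[\ell/2,\ell)$, and $b=0$ elsewhere. By (3),
$$V(\ell)\le e^{\ell/2}+\int_{\ell/2}^{\ell}\frac{dt}{b(t)}\le5e^{\ell/2}.$$
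Let $S$ be the initial level of a run. Then $E[b(S);S<\ell]=\epsilon(1-e^{-\ell/4})\le\epsilon P[S<\ell]$.

A stopping time $\sigma\ge1$ that depends only on record times gives the first record a constant patience $k\le\infty$. Hence $E\min\{\sigma,T_1\}\ge1+w$, where
$$w=\sum_{0\le i<k}E[(1-b(S))^i;\,S<\ell].$$
Success requires either $S\ge\ell$ or an improvement within this patience. Its probability is therefore at most
$$\epsilon+\sum_{0\le i<k}E[b(S)(1-b(S))^i;\,S<\ell]\le\epsilon(1+w).$$
The inequality holds because, given $S<\ell$, the variables $b(S)$ and $(1-b(S))^i$ are nonpositively correlated. Proposition 1 now applies with $A=1/\epsilon$.

(b) Write $V=V(\ell)$. By Proposition 4 with $t=0$, a run of length $1+\lceil2V\rceil\le4V$ succeeds with probability at least $1/(2V)$. This cutoff gives $ET\le8V^2$, while cutoff 1 gives $ET=1/\epsilon$. The smaller of these bounds is at most their geometric mean, $\sqrt8\,\epsilon^{-1/2}V$. □

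On the instance in (a), no rule based on record times improves on pure random search, however it estimates its parameters.

## 5 Restarting by comparison

Neither strategy in this section uses $b$, $\rho$ or $\epsilon$.

### 5.1 The gap rule

The first strategy gives a run one evaluation of patience for each run started since a better value was last reached.

```
GAP RULE
  for n = 1, 2, ...
    start run n
    repeat
      m ← index of the latest earlier run whose final value beats
          the current value of run n (m ← 0 if there is none)
      advance run n until it improves, at most n − m times
    until run n fails to improve
```

**Proposition 6** *For every $b$ and $\epsilon$, the gap rule has $ET\le(1+\ell)V(\ell)$. Equality holds when $b\equiv0$.*

*Proof* The fate of each run is a function of the records and waits of that run and its predecessors. We define it in this way even if an earlier run never ends. This does not affect $T$, since such a run reaches the target.

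Say that a run *clears* $t$ if it is not abandoned below level $t$. Let $G_t$ be the index of the first run to clear $t$, and let $C_t$ be the number of evaluations needed to reach level $t$. Thus $G_0=C_0=1$ and $C_\ell=T$. Both variables are determined by the records below $t$. Both have finite mean: a run with no record below $t$ clears $t$, so $G_t$ has a geometric tail, and run $n$ spends at most $n$ evaluations at each record.

After run $G_t$, the rule behaves below level $t$ as though it had just begun. The quantities $(\tilde G_t,\tilde C_t)$ defined from the subsequent runs are therefore an independent copy of $(G_t,C_t)$.

As $t$ increases, $(G_t,C_t)$ changes only when run $G_t$ has a record at level $t$. Its patience there is $G_t$. If the wait $W$ is at most $G_t$, then $C_t$ increases by $W$. Otherwise $G_t$ increases by $\tilde G_t$, and $C_t$ increases by $G_t+\tilde C_t$. Put
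$$H(t)=EG_t,\quad K(t)=EC_t,\quad \phi_t(z)=Ez^{G_t},\quad q=1-b(t).$$
Compensation gives
$$H'=H\phi_t(q),\qquad \partial_t\phi_t(z)=-\phi_t(qz)(1-\phi_t(z)),\qquad K'=E\min\{W_t,G_t\}+K\phi_t(q).\tag{5}$$

Fix $z\in(0,1)$. The variables $q^{G_t}$ and $z^{G_t}$ are nonnegatively correlated, so
$$\partial_t\ln\frac{1-\phi_t(z)}{\phi_t(z)}=\frac{\phi_t(qz)}{\phi_t(z)}\ge\phi_t(q)=(\ln H)'.$$
Since $\phi_0(z)=z$ and $H(0)=1$, integration yields
$$\phi_t(z)\le\frac{z}{z+(1-z)H(t)}.$$
This holds for all $t$ and, by continuity, for all $z\in[0,1]$. Taking $z=q$ in it gives
$$H'\le\frac{qH}{q+bH}\le\min\{H,1/b\}.$$
Hence $H\le V$ by (4).

Finally, (5) gives $(K/H)'=E\min\{W_t,G_t\}/H\le1$, so $K(\ell)\le(1+\ell)V(\ell)$. When $b\equiv0$, we have $H=V=e^t$ and $(K/H)'=1$. □

### 5.2 The race

To reduce the leading constant from $1$ to $1/e$, we estimate the rarity of a level from many runs at once. Fix $\gamma$ such that $1/\gamma$ is an integer at least 20, and put $M=\gamma^{-3}$. The following procedure is defined for $n\ge M$.

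```
RACE(n)
  start n runs
  while the number N of live runs exceeds M
    select the live run with the worst value, and begin its turn
    repeat at most ⌈n/(eN)⌉ times
      with probability γN/n, end the turn
      advance the selected run once; if it improves, end the turn
    if the selected run did not improve in its turn, discard it
  advance each of the M remaining runs n/γ⁴ times
```

The *race strategy* performs RACE($n_0$), RACE($n_1$), … on fresh runs, where $n_0=M$ and $n_{k+1}=\lceil(1+\gamma^2)n_k\rceil$.

Discarding the worst competitor under a harmonic allocation of effort recalls Successive Rejects [1]. Always moving the worst member of a population is the mechanism of nested sampling [10] and of the last-particle method [4].

**Proposition 7** *Write $V=V(\ell)$ and $c_0=1+\gamma^{-2}+\gamma^{-7}$.*

*(a) The expected number of evaluations made by RACE($n$), until it ends or reaches the target, is at most*
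$$n\left(\min\{(e^{-1}+\gamma)\ell,\ \gamma^{-1}\ln n\}+c_0\right).$$

*(b) If $n\ge\gamma^3V$, then RACE($n$) reaches the target with probability at least $(1-8\gamma)\min\{n/V,\gamma\}$.*

*Proof* Because the worst run is always selected, turns occur in increasing order of level. Attach the coin tosses of each turn to the record at which it takes place. Let $N_t$ be the number of runs not discarded below level $t$, and let $\theta$ be the level at which this number falls to $M$. Before $\theta$, turns occur at rate $N_t$ per unit level.

Let $\kappa_t(N)$ be the probability that a turn at level $t$, with $N$ live runs, ends in a discard. The expected number of coin tosses in the turn is at most $1/b(t)$. Using $e^{-s}\le1/(es)$, we obtain
$$\frac{\gamma N}{n}\le\kappa_t(N)\le\exp\left(-\frac{b(t)n}{eN}\right)+\frac{\gamma N}{n\,b(t)}\le\frac{(1+\gamma)N}{n\,b(t)}.\tag{6}$$
Thus $N_t$ is a pure death process with rate $N_t\kappa_t(N_t)$, and $\theta$ is finite almost surely.

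(a) The first and last lines of the procedure cost $n$ and $\gamma^{-7}n$ evaluations. A coin toss precedes every evaluation in the loop. So the expected number made while exactly $N$ runs are live is at most $n/(\gamma N)$. Summing over $N$ bounds the expected cost of the loop by $\gamma^{-1}n\ln n$.

For the other bound, the values $N>\gamma n$ contribute at most $\gamma^{-2}n$. When $N\le\gamma n$, turns occur at rate $N$ and each costs at most $n/(eN)+1$. The expected cost per unit level is then at most $(e^{-1}+\gamma)n$. Only turns below level $\ell$ can occur before the target is reached.

(b) Put $\Lambda(t)=\int_0^t\kappa_s(N_s)\,ds$. By the exponential-clock construction of a death process, $\Lambda$ increases by $\xi_j/j$ while $N_t=j$. Here $\xi_n,\dots,\xi_{M+1}$ are independent unit exponentials. Since $\sum_{j>M}j^{-2}\le\gamma^3$, Kolmogorov's inequality shows that, with probability at least $1-\gamma$,
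$$\left|\sum_{j=N}^n\frac{\xi_j-1}{j}\right|\le\gamma\qquad\text{for all }M<N\le n.\tag{7}$$
On this event, comparing harmonic sums with logarithms and using $1/M\le\gamma$ gives
$$\Lambda(t)\le\ln(n/N_t)+2\gamma\quad(t<\theta),\qquad \Lambda(\theta)\ge\ln(n/M)-2\gamma.$$
By the first inequality and (6), $H=e^\Lambda$ satisfies $H'\le\min\{H,e^{3\gamma}/b\}$ on $[0,\theta]$. By (4) and the second inequality,
$$V(\theta)\ge e^{-5\gamma}n/M.$$

If $\theta\ge\ell$, the target has already been reached. Otherwise, condition on all records and coin tosses up to level $\theta$, which determine the event (7). The $M$ remaining runs are then independent, and each stands at $\theta$ plus a unit exponential. Each receives $\gamma^{-4}n\ge V/\gamma$ further evaluations.

Let $u=\min\{n/V,\gamma\}$. On the event (7), Proposition 4 shows that each remaining run succeeds with probability at least $(1-6\gamma)u/M$. The race therefore succeeds with probability at least
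$$(1-\gamma)\left(1-e^{-(1-6\gamma)u}\right)\ge(1-8\gamma)u.\qquad\square$$

**Proposition 8** *For every $\eta>0$ there are $\gamma$ and $C$ such that, for all $b$ and $\epsilon$, the race strategy satisfies*
$$ET\le V(\ell)\,\min\left\{(e^{-1}+\eta)\ell+C,\ \ C\ln(eV(\ell))\right\}.$$

*Proof* Write $V=V(\ell)$. Let $s_k$ be the success probability of race $k$, and put $P_k=\prod_{i<k}(1-s_i)$. We first bound $\sum_kn_kP_k$, the expected total size of the races begun before the target is reached. Note that $1+\gamma^2\le n_{k+1}/n_k\le1+2\gamma^2$.

The races with $n_k<\gamma^3V$ contribute at most $2\gamma V$. For those with $\gamma^3V\le n_k\le\gamma V$, Proposition 7(b) gives
$$n_kP_k\le\frac{V s_kP_k}{1-8\gamma}.$$
Let $j$ be the first index with $n_j>\gamma V$, so that $n_j\le(1+2\gamma^2)\gamma V+M$. For $k\ge j$, Proposition 7(b) gives
$$n_{k+1}P_{k+1}\le(1+2\gamma^2)(1-\gamma+8\gamma^2)\,n_kP_k\le(1-\gamma+10\gamma^2)\,n_kP_k.\tag{8}$$
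Hence
$$\sum_{k\ge j}n_kP_k\le\frac{n_jP_j}{\gamma(1-10\gamma)}\le\frac{VP_j}{1-11\gamma}+2\gamma^{-4}.$$
Since $\sum_{k<j}s_kP_k+P_j=1$, the three ranges combine to give
$$\sum_kn_kP_k\le\left(2\gamma+\frac1{1-11\gamma}\right)V+2\gamma^{-4}.\tag{9}$$

The races are independent, so Proposition 7(a) bounds $ET$ by (9) multiplied by $(e^{-1}+\gamma)\ell+c_0$. Since $V\ge1+\ell$, taking $\gamma$ small gives the first bound.

For the second, use $\ln n_k\le\ln(V+M)+(k-j)^+$. Together with (8) and (9), this shows that $\sum_kn_kP_k\ln n_k$ is at most $V\ln(eV)$ times a constant depending only on $\gamma$. Apply Proposition 7(a) again. □

## 6 A matching lower bound

The difficult instances consist mostly of traps, with a sparse set of levels from which a run can escape. An informed strategy waits only at those levels. Any other strategy must pay to test each record.

**Proposition 9** *Let $\ell\ge2$. For every strategy there is a bettering probability $b$ such that*
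$$ET\ge\left(\frac{\ell}{e}-2\ln\ell\right)V(\ell).$$

*Proof* Put $t_0=\ln\ell$. On $[0,t_0]$, let $R=1$, $a=0$ and $v=e^t$. On $(t_0,\ell]$, continue $R$ and $v$ continuously by
$$R+\ln R=1+\frac{t-t_0}{e},\qquad a=\frac1{R+1},\qquad v'=\left(1-a+\frac ae\right)v.$$
On this interval $aR=1-a$ and $R'=(1-a)/e$. Throughout $[0,\ell]$, put $\beta=1-\exp(-e/v)$, and note that $1/\beta\le1+v/e$.

*An auxiliary model.* Suppose that each record at a level $t<\ell$ independently receives bettering probability $\beta(t)$ with probability $a(t)$, and bettering probability zero otherwise. The strategy is not told which.

We check (2) for $F=Rv$. On $[0,t_0]$ it reads $F\le k+F$. Beyond $t_0$, differentiation gives $F'=(1-a)(F+2v/e)$. The right side of (2) is at least
$$(1-a)(k+F)+aFe^{-ek/v}=(1-a)\left(F+k+ve^{-ek/v}\right)\ge(1-a)(F+2v/e),$$
because $s+e^{1-s}\ge2$ for $s=ek/v$. By Proposition 2, every strategy has $ET\ge R(\ell)v(\ell)$ in the auxiliary model.

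*A random bettering probability.* Partition $[0,\ell)$ into intervals of length at most $h$, and give each interval an independent uniform variable on $[0,1]$. Let $\chi(t)$ indicate that the variable of the interval containing $t$ is less than $a(t)$. Set $b=\chi\beta$ on $[0,\ell)$ and $b=0$ elsewhere.

Given the past, each new record level has density at most one. So the probability that two records among the first $n$ evaluations fall in the same interval is at most $n^2h$. Until that happens, every record meets a fresh uniform variable, and the search can be coupled exactly with the auxiliary model. Thus the expectations of $\min\{T,n\}$ in the two models differ by at most $n^3h$. Letting $h\to0$ and then $n\to\infty$, we obtain
$$\liminf_{h\to0}ET\ge R(\ell)v(\ell),\tag{10}$$
where the expectation includes the choice of $b$.

*The informed cost.* For each realization of $b$, (3) gives $V'\le(1-\chi)V+\chi/\beta$. Therefore
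$$V(\ell)\le\exp\left(\int_0^\ell(1-\chi)\right)+\int_0^\ell\frac{\chi(t)}{\beta(t)}\exp\left(\int_t^\ell(1-\chi)\right)dt.$$
The integral $\int_t^\ell\chi$ has mean $\int_t^\ell a$ and variance at most $h\ell$. By bounded convergence, the mean of the right side tends to $U(\ell)$, where $U(0)=1$ and $U'=(1-a)U+a/\beta$.

We have $U=v$ up to $t_0$. After $t_0$,
$$\left(\frac Uv\right)'\le\frac av-\frac ae\left(\frac Uv-1\right).$$
There we also have $a\le1/2$ and $v(t)\ge\ell e^{(t-t_0)/2}$. Hence $U(\ell)/v(\ell)\le1+\int_{t_0}^\ell a/v\le1+1/\ell$, and
$$\limsup_{h\to0}EV(\ell)\le(1+1/\ell)\,v(\ell).\tag{11}$$

Now suppose that a strategy satisfies $ET\le rV(\ell)$ for every fixed $b$. Averaging over $b$ and using (10) and (11) gives $r\ge R(\ell)/(1+1/\ell)$. The definition of $R$ implies $R(\ell)\le1+\ell/e\le\ell$, and consequently
$$r\ge R(\ell)-1=\frac{\ell-\ln\ell}{e}-\ln R(\ell)>\frac\ell e-2\ln\ell.\qquad\square$$

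The traps need not be absolute. Replacing $b$ by $\max\{b,\delta\}$ does not increase $V$, and it changes the law of the first $n$ evaluations by at most $n\delta$ in total variation. The final inequality above is strict, so Proposition 9 also holds with $b$ bounded away from zero.

Combining Propositions 8 and 9 gives our main result.

**Proposition 10** *As $\epsilon\to0$,*
$$\inf_{\text{strategies}}\ \sup_b\ \frac{ET}{V(\ln(1/\epsilon))}=\left(\frac1e+o(1)\right)\ln\frac1\epsilon .$$
*This holds whether the infimum is taken over all strategies or only over comparison strategies.*

Since $\ln V(\ell)\le\ell$, Proposition 9 also shows that the order $V\ln V$ in Proposition 8 cannot be improved.

## 7 Conclusion

For hesitant adaptive search, comparing values across runs reduces the worst-case loss from a power of $1/\epsilon$ to its logarithm. Asymptotically, nothing further is gained in the worst case by knowing the numerical values, the range distribution or the target. The race identifies the sharp constant, but its lower-order constants are large. The gap rule has no parameters and is asymptotically within a factor $e$ of the best possible guarantee.

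We have measured the time needed to reach the target, and have not analyzed the further cost of certifying that it has been reached. Our guarantees also rely on the HAS assumption that each improvement is a conditioned sample from the starting distribution, which practical heuristics satisfy at best approximately.

Two questions remain open here. The first is whether the constant $1/e$ can be attained without resuming runs. The second is whether a bounded ratio is possible when $b$ is known to decrease with the level, an assumption that excludes the instances of Sect. 6.
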